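# AN INVERSE-SQUARE STORAGE LAW FOR SMART-GRID POWERED MIMO DOWNLINKS WITH ARBITRARY INPUTS AND FINITE TARIFFS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online control of a smart-grid powered multi-input multi-output (MIMO) downlink is studied when channels, traffic, and renewables are arbitrary sequences, and prices move arbitrarily among $n$ known positive levels. A causal controller with data buffers and an ideal battery of size $B$ is compared with any clairvoyant schedule whose buffers, battery, and credit line have size $C\le B/(2n)$. If the time-averaged sum capacity is bounded, the controller meets the average cost budget and loses only $O((C/B)^2)$ in throughput, on every sample path. Drift-plus-penalty guarantees are of first order in $1/B$. The improvement comes from a curvature bound that holds for Gaussian broadcast regions with any channel matrices. The exponent two is shown to be optimal. The worst-case loss becomes $\Omega(C/B)$ if the tariff has a constant factor more levels than allowed above, or if broadcast coding is replaced by time sharing at fixed power.

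***Index Terms***— MIMO broadcast channels, smart grids, coupled queues, universal scheduling.

## 1. INTRODUCTION

A base station (BS) on a smart grid can shift data, energy, and money across time. How close it comes to the rate limits of its broadcast (BC) channel depends on its storage and on its knowledge of the future. Chen, Chen, Wang, and Giannakis [1] (see also [2]) built on [3] to control a battery coupled with a cost budget, without knowing any distribution. For independent and identically distributed (i.i.d.) inputs, their gap to offline scheduling is inversely proportional to the battery size. Renewables, prices, and traffic are seldom stationary, however. This raises the question of what storage can guarantee when there is no statistical model at all.

For stationary inputs, losses that are inverse-square in the storage, up to logarithms, are known from Berry and Gallager [4], Neely [5], and Srivastava and Koksal [6]. These results rely on statistical averaging. For arbitrary inputs, the benchmark must be restricted [8]. Against a schedule that balances its queues every $W$ slots, drift-plus-penalty with parameter $V$ has gap $O(W/V)$ [7, 8], with queues of order $V$ under a slackness condition. Tracking algorithms [8, 9] do better against that benchmark, but need a finite set of input states, and their bounds grow with its size. Recent work on storage treats i.i.d. prices [10], or compares with a parametric policy class [11].

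This paper shows that the MIMO downlink obeys an inverse-square law on every sample path. The BS has storage $B$. The benchmark knows the whole future, but has storage and credit $C$.

- With $n\le B/(2C)$ price levels and bounded average sum capacity, one convex program per slot achieves a gap $O((C/B)^2)$ (Theorem 1). The controller need not know $C$. No slackness or quantization of channels is required.
- The order is optimal for both the battery and the data buffers. The loss can be $\Omega(C/B)$ with about $8B/C$ price levels, or with fixed-power time sharing (Theorem 2).
- Suppose energy is free, capacities are bounded, and a clairvoyant can carry all traffic with backlog $C$. Then the best causal backlog guarantee over $T\gg C$ slots is $\Theta(C^{2/3}T^{1/3})$ (Corollary 1).

The main step is Lemma 1: scheduling a Gaussian BC channel with wrong weights costs at most a multiple of a squared Hellinger distance. The queues are then mapped to weights so that a perturbation of size $C$ moves the weights by $O(C/B)$ in this distance.

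Several ingredients have precedents. Lemma 1 starts from the first-order condition of proportional fairness [12]. Implicit exponential multiplier updates are classical [13], and nonlinear maps from queues to prices appear in mirror backpressure [14]. Our converse adapts the hiding idea of Rote's pursuit game [15], where a cube-root rate arises for a fixed Euclidean speed constraint.

Section 2 gives the model. Section 3 constructs and analyzes the controller. Section 4 proves the converses, and Section 5 concludes.

## 2. SYSTEM MODELING

A BS with $N$ antennas serves $K$ users with priorities $w_k\in(0,1]$. In slot $t=0,1,\ldots$ it observes the channel matrices $H_{k,t}$, the data arrivals $A_t\in\mathbb R_+^K$, the harvested energy $E_t\ge0$, and the prices $\alpha_t,\beta_t$. It then acts. Logarithms are natural.

### 2.1. MIMO Downlink Channels

For $S\subseteq\{1,\dots,K\}$ and covariances $Q_k\succeq0$, let $r(S):=\sum_{k\in S}r_k$ and

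$$f_{S,t}(Q):=\log\det\Big(I+\sum_{k\in S}H_{k,t}^\dagger Q_kH_{k,t}\Big).$$

By uplink-downlink duality [16] and the optimality of dirty paper coding [17], the capacity region at power $P\in[0,\bar P]$ is

$$\mathcal C_t(P)=\bigcup_{Q:\ \sum_k\operatorname{tr}Q_k\le P}\{r\ge0:\ r(S)\le f_{S,t}(Q)\ \ \forall S\}.\tag{1}$$

The set $\mathcal Z_t:=\{(r,P):0\le P\le\bar P,\ r\in\mathcal C_t(P)\}$ is compact and convex. Let $R_t$ be the sum capacity at power $\bar P$, so that $0\le f_{S,t}(Q)\le R_t$.

The BS delivers $r_t\in\mathcal C_t(P_t)$ and drops $d_t\ge0$. Its data queues obey

$$q_{t+1}=q_t+A_t-r_t-d_t\ge0,\qquad q_0=0.$$

The saturated model of [1] is the case $A_{k,t}\ge R_t$.

### 2.2. Smart Grid Operations

The battery is charged by $u_t\in[u^-,u^+]$, where $u^-\le0\le u^+$. Its depth of discharge obeys $z_{t+1}=z_t-u_t\ge0$, with $z_0=0$. With circuit power $P_c$, the net purchase and its cost are

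$$x_t=P_t+P_c+u_t-E_t,\qquad G_t(x_t)=\max\{\alpha_tx_t,\beta_tx_t\}.$$

The prices $\beta_t\le\alpha_t$ belong to a known tariff $\{\pi_1<\dots<\pi_n\}$, with $\pi_1>0$ and $n\ge2$. Put $\Lambda:=\log(\pi_n/\pi_1)$.

Given a budget $\bar G$ per slot, the overdraft is $X_T:=\sum_{t<T}(G_t(x_t)-\bar G)$. As in [1], the budget constraint is $\limsup_T X_T/T\le0$.

### 2.3. Clairvoyant Benchmark

A controller has *storage $B$* if $q_t\in[0,B]^K$ and $z_t\in[0,B]$ for all $t$. A *$C$-schedule* is any sequence of actions, chosen with knowledge of the whole input, that has storage $C$ and whose debt

$$D^*_{t+1}=[D_t^*+G_t(x_t^*)-\bar G]^+,\qquad D_0^*=0,$$

never exceeds $C$. Stars mark its variables. Energy and money can be measured in any units, so one number suffices for the three sizes. When increments are bounded, a policy that balances every queue over $W$-slot frames gives a $C$-schedule with $C=O(W)$.

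The regret against a $C$-schedule is

$$\mathrm{Reg}_T:=\sum_{t<T}w\cdot(r_t^*-r_t).$$

## 3. DYNAMIC RESOURCE ALLOCATION

### 3.1. The Cost of Wrong Multipliers

For $\theta\in\mathbb R_+^K$, set $\theta_0:=0$. For nonempty $S\subseteq\{1,\dots,K\}$, define

$$c_S(\theta):=\Big[\min_{i\in S}\theta_i-\max_{j\in\{0,\dots,K\}\setminus S}\theta_j\Big]^+ .$$

The nonzero $c_S(\theta)$ are the gaps between consecutive sorted weights, so there are at most $K$ of them. Moreover,

$$\theta\cdot r=\sum_Sc_S(\theta)\,r(S),\qquad \sum_Sc_S(\theta)=\max_k\theta_k .$$

For fixed $Q$, the set in (1) is a polymatroid. By the greedy theorem [18], the maximum of $\theta\cdot r$ over it is $\sum_Sc_S(\theta)f_{S,t}(Q)$. This is the formula behind [1, Lemma 1].

**Lemma 1.** *Let $(r,P)$ maximize $\theta\cdot r-\kappa P$ over $\mathcal Z_t$, where $\theta\ge0$ and $\kappa>0$. For all $\tilde\theta\ge0$, $s>0$, and $(r',P')\in\mathcal Z_t$,*

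$$\tilde\theta\cdot(r'-r)-s\kappa(P'-P)\le(2N+R_t)\sum_S\Big(\sqrt{c_S(\tilde\theta)}-\sqrt{s\,c_S(\theta)}\Big)^2 .$$

*Proof.* We first show that for all real $a,b,v$,

$$a^2v-b^2(e^v-1)\le(2+v^+)(a-b)^2.\tag{2}$$

With $M=2+v^+$, the right side minus the left is the quadratic form $(M-v)a^2-2Mab+(M+e^v-1)b^2$. Its first coefficient is positive, and its determinant is $M(e^v-1-v)-v(e^v-1)$. For $v\ge0$ this equals $2(e^v-1-v)-v^2\ge0$. For $v<0$ it equals $(2-v)e^v-2-v$, which vanishes at zero and has derivative $(1-v)e^v-1\le0$. This proves (2).

Drop the index $t$, and write $c_S=c_S(\theta)$ and $\tilde c_S=c_S(\tilde\theta)$. Let $Q,Q'$ be covariances that support $(r,P)$ and $(r',P')$ in (1). The greedy theorem and the optimality of $(r,P)$ give two facts:

- $r(S)=f_S(Q)$ whenever $c_S>0$;
- $(Q,P)$ maximizes $\sum_Sc_Sf_S(Q)-\kappa P$ over feasible covariances and powers.

Put $v_S:=(f_S(Q')-f_S(Q))/N\le R/N$. Since $\det^{1/N}$ is concave on positive definite $N\times N$ matrices,

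$$f_S((1-\lambda)Q+\lambda Q')\ge f_S(Q)+N\log\big(1+\lambda(e^{v_S}-1)\big),\qquad 0\le\lambda\le1.$$

Using the second fact and letting $\lambda\downarrow0$ gives

$$N\sum_Sc_S(e^{v_S}-1)\le\kappa(P'-P).$$

By the first fact, $r'(S)-r(S)\le Nv_S$ when $c_S>0$. For every other $S$, we have $r'(S)-r(S)\le R$. The left side of the lemma is therefore at most

$$N\sum_{c_S>0}\big[\tilde c_Sv_S-s\,c_S(e^{v_S}-1)\big]+R\sum_{c_S=0}\tilde c_S .$$

Apply (2) to each bracket. ∎

The channel enters this bound only through $N$ and $R_t$. Weak, nearly identical, or rank-deficient users cause no difficulty.

### 3.2. Multipliers for the Coupled Queues

Lemma 1 calls for weights whose gaps have square roots that are Lipschitz in the queues. Weights proportional to the queues fail this test near ties. With $L:=B/(4K)$, define instead, for $q\in\mathbb R^K$,

$$\Phi(q):=\max_{0\le\theta\le w}\Big\{\sum_{k=1}^K\theta_k\Big(q_k-\frac B2\Big)-\frac{2L}3\sum_{0\le i<j\le K}|\theta_i-\theta_j|^{3/2}\Big\}.\tag{3}$$

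The objective is strictly concave, so its maximizer $\theta(q)$ is unique and continuous. The function $\Phi$ is convex and nonnegative, with $\Phi(0)=0$ and $\nabla\Phi(q)=\theta(q)$.

**Lemma 2.** *We have $\theta_k(q)=0$ if $q_k\le B/4$, and $\theta_k(q)=w_k$ if $q_k\ge3B/4$. If $\|q-\tilde q\|_\infty\le C$, then*

$$\Big(\sum_S\big(\sqrt{c_S(\theta(q))}-\sqrt{c_S(\theta(\tilde q))}\big)^2\Big)^{1/2}\le6K^{5/2}\,\frac CB .$$

*Proof.* Let $\sigma(v):=\operatorname{sgn}(v)\sqrt{|v|}$. The optimality conditions of (3) are

$$q_k-\frac B2=L\sum_{l=0}^K\sigma(\theta_k-\theta_l)+\mu_k,\tag{4}$$

where $\mu_k>0$ only if $\theta_k=w_k$, and $\mu_k<0$ only if $\theta_k=0$. The first term on the right has absolute value at most $LK=B/4$. Together with continuity, this proves the first claim.

Let tildes mark the solution at $\tilde q$, and put $h=\theta-\tilde\theta$, with $h_0=0$. We claim that for all $i,j\in\{0,\dots,K\}$,

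$$|\sigma(\theta_i-\theta_j)-\sigma(\tilde\theta_i-\tilde\theta_j)|\le KC/L.\tag{5}$$

We may assume $h_i>h_j$. Then $h_i>0$ or $h_j<0$. Exchanging both $q\leftrightarrow\tilde q$ and $i\leftrightarrow j$ if necessary, assume $h_i>0$. The set $U=\{k:h_k\ge h_i\}$ contains neither $0$ nor $j$. For $k\in U$ we have $\theta_k>\tilde\theta_k$, so $\mu_k\ge0\ge\tilde\mu_k$.

Subtract the two versions of (4) and sum over $k\in U$. Pairs inside $U$ cancel, which leaves

$$L\sum_{k\in U,\ l\notin U}\big[\sigma(\theta_k-\theta_l)-\sigma(\tilde\theta_k-\tilde\theta_l)\big]\le KC .$$

Every bracket is nonnegative because $h_k>h_l$. Keeping only the pair $(i,j)$ gives (5).

Finally, $\sqrt{c_S(\theta)}=[\min_{i\in S,j\notin S}\sigma(\theta_i-\theta_j)]^+$, so each difference in the lemma is at most $KC/L=4K^2C/B$ in absolute value. At most $2K$ differences are nonzero, and $4\sqrt2<6$. ∎

Next we assign a money value to stored energy. Let

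$$b:=\frac B{2n},\qquad b_j:=jb+\frac B{2\Lambda}\log\frac{\pi_j}{\pi_1},$$

so that $b_1=b$ and $b_n=B$. Define $\rho(z):=\pi_j$ on $[b_j-b,b_j]$. Interpolate $\log\rho$ linearly between these intervals, and extend $\rho$ continuously by constants outside $[0,B]$. Then $\rho$ is nondecreasing, and $\log\rho$ is $(2\Lambda/B)$-Lipschitz.

The battery and the budget are combined in a single account $W_t$, with an exponential potential:

$$F(z):=\int_0^z\rho(v)\,dv,\qquad W_t:=X_t+F(z_t),\qquad V(W):=Be^{W/\bar B},$$

where $\bar B:=(1+\pi_n)B$. Both $F$ and $V$ are convex and increasing.

### 3.3. Square-Root Price Online Control

The square-root price online control (SPOC) algorithm does the following in slot $t$.

**Energy management and broadcast schedule.** Minimize

$$\Phi(q_t+A_t-r)+V\big(X_t+G_t(P+P_c+u-E_t)-\bar G+F(z_t-u)\big)\tag{6}$$

over $(r,P)\in\mathcal Z_t$ and $u\in[u^-,u^+]$, subject to

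$$r\le q_t+A_t,\qquad 0\le z_t-u\le B.\tag{7}$$

Among the minimizers, use one with the smallest $u$.

**Queue updates.** Drop only the overflow $d_{k,t}=[q_{k,t}+A_{k,t}-r_{k,t}-B]^+$, and update $q_t$, $z_t$, and $X_t$.

The program is convex, and its feasible set is compact and nonempty. SPOC has storage $B$ by construction.

### 3.4. Performance Guarantees

Fix a slot, and let $(r,P,u,x)$ be the decisions of SPOC. Write

$$\theta=\theta(q_{t+1}),\qquad \rho=\rho(z_{t+1}),\qquad \nu=V'(W_{t+1}).$$

The next lemma shows that the battery decision stays exactly optimal when the battery level is perturbed.

**Lemma 3.** *(i) There is $\pi\in\partial G_t(x)$ such that $(r,P)$ maximizes $\theta\cdot r-\nu\pi P$ over $\mathcal Z_t$, and $u$ maximizes $(\rho-\pi)u$ over $[u^-,u^+]$.*

*(ii) Let $\tilde\rho=\rho(\tilde z)$, where $z_{t+1}-b\le\tilde z\le z_{t+1}$. There is $\tilde\pi\in\partial G_t(x)$ with $\tilde\rho/\rho\le\tilde\pi/\pi\le1$ such that $u$ maximizes $(\tilde\rho-\tilde\pi)u$ over $[u^-,u^+]$.*

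*Proof.* (i) An action that violates (7) can be repaired without increasing (6):

- If $r_k>q_{k,t}+A_{k,t}$, lower $r_k$ to this value. By Lemma 2, $\Phi$ is unchanged.
- If $z_t-u<0$, lower $u$ to $z_t\ge0$. Per unit, $F$ rises by $\pi_1$ and $G_t$ falls by at least $\pi_1$.
- If $z_t-u>B$, raise $u$ to $z_t-B\le0$. Per unit, $F$ falls by $\pi_n$ and $G_t$ rises by at most $\pi_n$.

Hence the action of SPOC also minimizes (6) without (7).

If $d_{k,t}>0$, then $q_{k,t+1}=B$ and $\theta_k=w_k$. Thus $\theta$ also solves (3) at $q_{t+1}+d_t=q_t+A_t-r$. The subgradient optimality condition for (6) over $\mathcal Z_t\times[u^-,u^+]$ is now exactly (i).

(ii) We have $\tilde\rho\le\rho$. If $u=u^-$, take $\tilde\pi=\pi$.

Suppose $u>u^-$, so that $\pi\le\rho$. The left derivative of $G_t$ at $x$ is a tariff level $\pi_j\le\pi$. We claim that $z_{t+1}\ge b_j$. Otherwise a small decrease of $u$ is feasible. It lowers $G_t$ by $\pi_j$ per unit and raises $F$ by at most $\pi_j$ per unit. This contradicts the choice of the smallest minimizing $u$.

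Consequently $\tilde z\ge b_j-b$, and $\tilde\rho\ge\pi_j$. Take $\tilde\pi=\min\{\pi,\tilde\rho\}$. It lies in $[\pi_j,\pi]\subseteq\partial G_t(x)$ and satisfies the ratio bounds. The coefficient $\tilde\rho-\tilde\pi$ is nonnegative, which settles the case $u=u^+$. If $u<u^+$, then $\pi=\rho$ and the coefficient is zero. ∎

Define

$$\Gamma:=(7K^{5/2}+\Lambda)^2,\qquad Y_T:=\sum_{t<T}(2N+R_t).$$

**Theorem 1.** *For every input sequence with prices in the tariff, every $T$, every $0\le C\le B/(2n)$, and every $C$-schedule on the first $T$ slots, SPOC satisfies*

$$\mathrm{Reg}_T\le\Gamma\Big(\frac CB\Big)^2Y_T+(K+1)B,\tag{8}$$

$$X_T\le\bar B\Big[1+\log\Big(K+1+\frac{(1+\Gamma)Y_T}B\Big)\Big].\tag{9}$$

*In particular, suppose that $C$-schedules exist for all $T$ and that $\limsup_T\frac1T\sum_{t<T}R_t\le R<\infty$. Then SPOC meets the budget constraint, and its long-run throughput gap is at most $\Gamma(2N+R)(C/B)^2$.*

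*Proof.* Let $\varepsilon=C/B$. We evaluate the potentials at the difference between the two systems:

$$\tilde q_t=q_t-q_t^*,\qquad\tilde z_t=z_t-z_t^*,\qquad\tilde W_t=X_t-D_t^*+F(\tilde z_t).$$

Fix a slot and suppress $t$ in the actions. Put

$$\tilde\theta=\theta(\tilde q_{t+1}),\qquad\tilde\rho=\rho(\tilde z_{t+1}),\qquad\tilde\nu=V'(\tilde W_{t+1}).$$

Since $0\le z^*_{t+1}\le C\le b$, Lemma 3 supplies $\pi$ and $\tilde\pi$.

*Data queues.* If $d_k>0$, then $\tilde q_{k,t+1}\ge B-C\ge3B/4$, so $\tilde\theta_k=w_k$. Convexity and $\tilde\theta\le w$ give

$$\Phi(\tilde q_{t+1})-\Phi(\tilde q_t)\le\tilde\theta\cdot(r^*-r+d^*-d)\le\tilde\theta\cdot(r^*-r)+w\cdot(d^*-d).\tag{10}$$

*Battery and budget.* We have $D^*_{t+1}-D^*_t\ge G_t(x^*)-\bar G$. Convexity of $V$, $F$, and $G_t$ gives

$$\begin{aligned}V(\tilde W_{t+1})-V(\tilde W_t)&\le\tilde\nu\,[G_t(x)-G_t(x^*)-\tilde\rho(u-u^*)]\\&\le\tilde\nu\,[\tilde\pi(P-P^*)+(\tilde\pi-\tilde\rho)(u-u^*)]\\&\le\tilde\nu\tilde\pi(P-P^*).\end{aligned}\tag{11}$$

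The last step is Lemma 3(ii).

*Wrong multipliers.* Since $0\le W_{t+1}-\tilde W_{t+1}\le(1+\pi_n)C$, we have $e^{-\varepsilon}\le\tilde\nu/\nu\le1$. Also $\tilde\rho/\rho\ge e^{-2\Lambda\varepsilon}$. Hence $s:=\tilde\nu\tilde\pi/(\nu\pi)$ satisfies

$$0\le1-\sqrt s\le(\tfrac12+\Lambda)\varepsilon .$$

Lemma 2, the bound $\sum_Sc_S(\theta)\le1$, and the triangle inequality yield

$$\sum_S\Big(\sqrt{c_S(\tilde\theta)}-\sqrt{s\,c_S(\theta)}\Big)^2\le(6K^{5/2}+\tfrac12+\Lambda)^2\varepsilon^2\le\Gamma\varepsilon^2 .$$

By Lemma 3(i), we may apply Lemma 1 with $\kappa=\nu\pi$. It gives

$$\tilde\theta\cdot(r^*-r)-\tilde\nu\tilde\pi(P^*-P)\le\Gamma\varepsilon^2(2N+R_t).\tag{12}$$

*Summation.* Combine (10)–(12) and sum over $t<T$. The initial potential is $\Phi(0)+V(0)=B$, and $\Phi\ge0$. Therefore

$$V(\tilde W_T)+\sum_{t<T}w\cdot(d_t-d_t^*)\le B+\Gamma\varepsilon^2Y_T .$$

The queue recursions give $\mathrm{Reg}_T=w\cdot\tilde q_T+\sum_{t<T}w\cdot(d_t-d_t^*)$, and $w\cdot\tilde q_T\le KB$. Thus

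$$\mathrm{Reg}_T+V(\tilde W_T)\le(K+1)B+\Gamma\varepsilon^2Y_T .$$

This proves (8). For (9), use $\mathrm{Reg}_T\ge-Y_T$ and $X_T\le W_T\le\tilde W_T+\bar B$. ∎

Theorem 1 needs no uniform bound on gains, arrivals, or harvests, so it covers Rayleigh fading. With bounded gains and affordable idling, more can be said.

**Proposition 1.** *Suppose that $\|H_{k,t}\|_2^2\le g$ and $G_t(P_c-E_t)\le\bar G$ for all $k,t$. Let the prices be arbitrary numbers in $[\pi_1,\pi_n]$ with $\beta_t\le\alpha_t$, and put $\bar\nu=\max\{1,g/\pi_1\}$. Then SPOC has $X_T\le\bar B\log((1+\pi_n)\bar\nu)$ for all $T$. For $C\le B/(2n)$, bound (8) holds with the additional term $2\Lambda\pi_n\bar\nu(u^+-u^-)(C/B)T$.*

*Proof.* Lemma 3(i) uses only that prices lie in $[\pi_1,\pi_n]$. On $\mathcal Z_t$ we have $\theta\cdot r\le gP$. So if $\nu>\bar\nu$, then $P=0$ and

$$W_{t+1}-W_t\le G_t(x)-\bar G-\rho u\le G_t(P_c-E_t)-\bar G-(\rho-\pi)u\le0 .$$

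By induction $V'(W_t)\le\bar\nu$ for all $t$, which bounds $X_T$.

Now repeat the proof of Theorem 1 with $\tilde\pi=\pi$. Only the last step of (11) changes. It acquires an error of at most $\tilde\nu(\rho-\tilde\rho)(u^+-u^-)$, where $\tilde\nu\le\bar\nu$ and $\rho-\tilde\rho\le2\Lambda\pi_nC/B$. ∎

## 4. CONVERSE RESULTS

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $1\le C\le B$. In each setting below there is a bounded random input, with a $C$-schedule for every realization, such that every causal controller with storage $B$ has*

$$\mathbb E\big[\mathrm{Reg}_T+[X_T]^+\big]\ge c\,(C/B)^\gamma\,T-4B\qquad\text{for all }T.$$

*The controller may randomize and may know the input law.*

- *(a) $\gamma=2$: one saturated user, a static scalar channel, and constant prices.*
- *(b) $\gamma=2$: two users, a static Gaussian BC channel, and free energy.*
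- *(c) $\gamma=1$: one saturated user, a static scalar channel, and $\lceil8B/C\rceil+1$ price levels.*
- *(d) $\gamma=1$: two fading users and free energy, with (1) replaced by time sharing at fixed power.*

*In (b) and (d), the term $[X_T]^+$ can be omitted.*

*Proof.* Let $i_0,i_1,\ldots$ be a random walk on $\{0,\dots,m\}$, started uniformly. It tries to move by $\pm1$ with equal probability, and stays put if the move would leave the set. It is stationary and reversible. Given $[p^-,p^+]\subset(0,1]$, put

$$\eta=\frac{p^+-p^-}m,\qquad p_j=p^-+\eta i_j,\qquad\xi_j=i_j-i_{j-1}.$$

Divide time into blocks $j=1,2,\ldots$ of $\tau$ slots, and let $j(t)$ be the block of slot $t$. The input in block $j$ will depend only on $(i_{j-1},i_j)$. Choose

- $\tau=\lceil5B\rceil$ and $m=\lceil3\tau/C\rceil\ge15$ in (a) and (b);
- $\tau=\lceil C\rceil$ and $m=\lceil8B/C\rceil$ in (c) and (d).

We use three facts. First, any causally controlled level $y_t\in[0,B]$ satisfies

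$$\mathbb E\sum_{t<T}p_{j(t)}(y_{t+1}-y_t)\le2B+\frac{TB\eta}{2\tau(m+1)}.\tag{13}$$

To see this, sum by parts over the $\lceil T/\tau\rceil$ blocks. The boundary terms contribute at most $B$. The level at the end of block $j$ is multiplied by $p_j-p_{j+1}$. The conditional mean of this factor is $\eta/2$ when $i_j=m$, an event of probability $1/(m+1)$, and is nonpositive otherwise.

Second, $\mathbb E\xi_j^2=m/(m+1)\ge1/2$, and reversibility gives, for every function $v$,

$$\begin{aligned}\mathbb E\big[p_j(v(p_j)-v(p_{j-1}))\big]&=\tfrac12\mathbb E\big[(p_j-p_{j-1})(v(p_j)-v(p_{j-1}))\big]\\&=\frac{\eta\,(v(p^+)-v(p^-))}{2(m+1)}.\end{aligned}\tag{14}$$

Third, consider an initially empty queue, reflected at zero, whose net input per slot in block $j$ is at most $a_j-a_{j+1}$, where $|a_j|\le a$. It never exceeds $2\tau a$, because the partial sums of these bounds stay in an interval of that length.

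*Settings (a) and (c).* Take $H=w=1$, $A_t=\bar P=2$, $P_c=\bar G=0$, $u^\pm=\pm1$, and $[p^-,p^+]=[1/3,1/2]$. Let $v_j=1/p_j-1\in[1,2]$. In both settings we will have $\beta_t\le p_j\le\alpha_t$, so $G_t(x)\ge p_jx$. The tangent to $\log(1+P)$ at $v_j$ has slope $p_j$. Hence every controller obeys, in block $j$,

$$r_t-G_t(x_t)\le\log(1+v_j)+p_j(E_t-v_j)+p_j(z_{t+1}-z_t).\tag{15}$$

In (a), set $\alpha_t=1/2$, $\beta_t=1/3$, and $E_t=2v_j-v_{j-1}\ge0$. The clairvoyant transmits at power $v_{j+1}$, never buys, and sells only when its battery is full. Since $|v_j-v_{j-1}|\le3/(2m)$, its charge rate is admissible, and its depth of discharge is at most $3\tau/m\le C$. By stationarity its mean rate is $\mathbb E\log(1+v_j)$. By (14),

$$\ell:=\mathbb E[p_j(v_j-E_t)]=\frac\eta{2(m+1)}.$$

In (c), set $\alpha_t=\beta_t=p_j$ and $E_t=v_j-\eta\xi_j^2/(4p_j)>0$. The clairvoyant transmits at power $v_j$. It charges by $(\xi_{j+1}-\xi_j)/4$, or by less if the battery fills. Its cost per slot is at most $(p_j\xi_{j+1}-p_{j-1}\xi_j)/4$. Its depth of discharge and its debt are therefore at most $\tau/2\le C$. Here

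$$\ell:=\mathbb E[p_j(v_j-E_t)]\ge\eta/8 .$$

*Settings (b) and (d).* Take $w=(1,1)$ and $[p^-,p^+]=[1/2,1]$. The clairvoyant will drop nothing, so it delivers all but at most $2C$ of the arrivals. Since $d_{2,t}\ge p_{j(t)}d_{2,t}$,

$$\mathrm{Reg}_T\ge\sum_{t<T}(1,p_{j(t)})\cdot(A_t-r_t)-\sum_{t<T}p_{j(t)}(q_{2,t+1}-q_{2,t})-2C.\tag{16}$$

In (b), take $H_1=(1,0)$, $H_2=(0,1)$, and $\bar P=2$. The region is $\{r\ge0:e^{r_1}+e^{r_2}\le4\}$. On it, $(1,p)\cdot r$ is maximized at

$$v(p)=\Big(\log\frac4{1+p},\ \log\frac{4p}{1+p}\Big).$$

Each coordinate changes by at most $2/(3m)$ between adjacent levels, so the arrivals $A_t=2v(p_j)-v(p_{j-1})$ are nonnegative. The clairvoyant offers the rates $v(p_{j+1})$, and its queues stay below $4\tau/(3m)\le C$. By stationarity and (14), each term of the first sum in (16) has mean at least

$$\ell:=\frac{\eta\log(3/2)}{2(m+1)}.$$

In (d), let the single-user rates in block $j$ be $1$ and $1/p_j$. The region is $\{r\ge0:r_1+p_jr_2\le1\}$. Set

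$$A_t=\Big(1-\frac{p_j}2-\frac{p_{j-1}\xi_j}4,\ \ \frac12+\frac{\xi_j}4\Big).$$

The clairvoyant offers $r_2=1/2+\xi_{j+1}/4$ and $r_1=1-p_jr_2$. Its queues are at most $\tau/2\le C$. Each term of the first sum in (16) is at least $\eta\xi_j^2/4$, so its mean is at least $\ell:=\eta/8$.

*Conclusion.* In every setting, (13) with (15) or (16) gives the lower bound

$$T\Big(\ell-\frac{B\eta}{2\tau(m+1)}\Big)-4B .$$

The factor multiplying $T$ is at least $\eta/(10(m+1))$ in (a) and (b), and at least $\eta/16$ in (c) and (d). Since $\eta\ge1/(6m)$ and $m\le19B/C$, the theorem follows. ∎

Parts (a) and (b) show that the battery and the data buffers each force an inverse-square loss. Part (c) shows that the condition $n\le B/(2C)$ is sharp up to a constant factor. Part (d) shows that Theorem 1 fails for general convex rate regions.

**Corollary 1.** *Let energy be free, let $R_t\le R$, and let $C\ge1$ and $T\ge64C$ be known. Consider inputs for which some schedule drops nothing and keeps every data queue at most $C$. A causal scheduler can drop nothing and keep its total backlog $O(C^{2/3}T^{1/3})$ up to time $T$, with a constant depending only on $K,N,R$.*

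*For large $T/C$, no causal scheduler guarantees a smaller order, already on the channel of Theorem 2(b). With fixed-power time sharing, every guarantee is $\Omega(\sqrt{CT})$.*

*Proof.* Model free energy by $E_t=\bar P+P_c$, $\bar G=u^\pm=0$, and the tariff $\{1,2\}$. Run SPOC with unit priorities and $B=C^{2/3}T^{1/3}\ge4C$, keeping its dropped data in a separate queue. The total backlog at time $t\le T$ is at most $KC+\mathrm{Reg}_t$, and (8) applies.

Conversely, suppose that a scheduler guarantees backlog $B'$. Put $B=\max\{B',C\}$. Its regret is at most $B$, so Theorem 2 gives $c(C/B)^\gamma T\le5B$. For large $T/C$ this forces $B=B'$. The cases $\gamma=2$ and $\gamma=1$ give the two bounds. ∎

**Remark.** Standard Max-Weight, which maximizes $q_t\cdot r$ and drops overflow, does not obey the inverse-square law. Take a scalar two-user channel with unit power and $B\ge2$. Let $g=1-1/(2B)$ and $a=\log(1+g)>1/2$. Use one slot with zero gains to reach the queues $(\log2,0)$. Thereafter give the longer queue power gain $g$, and give the shorter queue gain $1$ and an arrival of $\log2$.

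If the queues differ by an amount in $[a,\log2]$, then $g\,q_{\rm long}>q_{\rm short}$. Moving power $P$ to the shorter queue gains it $\log(1+P)$, and costs the longer queue $\log(1+gP)\ge g\log(1+P)$. Max-Weight therefore serves only the longer queue, at rate $a$. The queues then exchange roles, and their difference is again in $[a,\log2]$. A schedule with no buffer delivers $\log2$ per slot, so the gap is $\log2-a\ge1/(4B)$.

## 5. CONCLUSIONS

For a MIMO downlink with an ideal battery, bounded average sum capacity, and at most $B/(2C)$ price levels, storage $B$ replaces the foresight of a schedule with storage and credit $C$ at a worst-case throughput loss of order exactly $(C/B)^2$. The law requires no statistics, because it follows from the log-determinant form of the capacity region. The factor $K^5$ in the upper bound has not been optimized. The regime $C\approx B$, which [1] treats for i.i.d. inputs, is not covered by Theorem 1.

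## 6. REFERENCES

[1] X. Chen, T. Chen, X. Wang, and G. B. Giannakis, "Stochastic online control for smart-grid powered MIMO downlink transmissions," in *Proc. IEEE ICASSP*, 2016.

[2] X. Wang, T. Chen, X. Chen, X. Zhou, and G. B. Giannakis, "Dynamic resource allocation for smart-grid powered MIMO downlink transmissions," *IEEE J. Sel. Areas Commun.*, 2016.

[3] R. Urgaonkar, B. Urgaonkar, M. J. Neely, and A. Sivasubramaniam, "Optimal power cost management using stored energy in data centers," in *Proc. ACM SIGMETRICS*, 2011.

[4] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, 2002.

[5] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, 2007.

[6] R. Srivastava and C. E. Koksal, "Basic performance limits and tradeoffs in energy-harvesting sensor nodes with finite data and energy storage," *IEEE/ACM Trans. Netw.*, 2013.

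[7] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," arXiv:1001.0960, 2010.

[8] Q. Liang and E. Modiano, "Network utility maximization in adversarial environments," arXiv:1712.08672, 2017.

[9] M. Andrews and L. Zhang, "Scheduling over a time-varying user-dependent channel with applications to high-speed wireless data," *J. ACM*, 2005.

[10] J. Anunrojwong, A. Kumar, and R. Kumar, "Trading with the STARS: Algorithm design & spectrum of fundamental limits for trading with storage," arXiv:2610.07285, 2026.

[11] K. Asgari and M. J. Neely, "Optimal regret for online storage control via cumulative policies," arXiv:2609.21262, 2026.

[12] F. Kelly, "Charging and rate control for elastic traffic," *Eur. Trans. Telecommun.*, 1997.

[13] P. Tseng and D. P. Bertsekas, "On the convergence of the exponential multiplier method for convex programming," *Math. Program.*, 1993.

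[14] Y. Kanoria and P. Qian, "Blind dynamic resource allocation in closed networks via mirror backpressure," *Management Sci.*, 2024.

[15] G. Rote, "Pursuit-evasion with imprecise target location," in *Proc. ACM-SIAM SODA*, 2003.

[16] S. Vishwanath, N. Jindal, and A. Goldsmith, "Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels," *IEEE Trans. Inf. Theory*, 2003.

[17] H. Weingarten, Y. Steinberg, and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, 2006.

[18] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.
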